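# How Much Overlap Minimax Linear Weights Need

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel balancing reweights an observed sample to stand in for a target sample. When the inverse probability weights are bounded, the minimax linear weights converge to them. They then give a consistent estimate of the retargeted mean for every bounded outcome, whether or not the kernel models it correctly. We determine how far boundedness can be relaxed, for a fixed continuous universal kernel on $[0,1]^d$, arbitrary covariate distributions, and a vanishing ridge parameter of order at least $1/n$. A finite second moment of the inverse probability weights always suffices. With three or more covariates, no lower moment suffices for any kernel: given only a bound on a moment of order $r<2$, the worst-case error at the usual tuning grows like $n^{1/r-1/2}$. With two covariates, every kernel needs more than the overlap that identifies the estimand. For the Matérn kernel of Sobolev order $s$, the required moment has order exactly $\min\{2,\max\{1,2s-1\}\}$. The lower bounds for general kernels come from the smoothing property of the Radon transform, and the Matérn upper bound from an inequality for fractional Sobolev norms of order between $1$ and $3/2$.

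**Keywords:** causal inference, covariate balance, kernel ridge regression, negative weights, overlap.

## 1 Introduction

We observe $n$ independent copies of a covariate vector $X$, a treatment $W$, and an outcome $Y$. The indicator $Z=1\{W=0\}$ marks the units that receive the treatment of interest, and an indicator $T=T(X,W)$ marks a target group. The estimand is
$$\psi=E[T\,m(X)],\qquad m(x)=E[Y\mid X=x,Z=1].$$
Under unconfoundedness, $\psi/E[T]$ is the retargeted mean, the average outcome that the target group would have under treatment $0$. Identification requires only the following form of overlap.

**Assumption 1 (Overlap).** The measure $P(X\in\cdot\,,T=1)$ has a density $g$ with respect to $\mu=P(X\in\cdot\,,Z=1)$.

The function $g$ is the inverse probability weight. We grade stronger forms of overlap by its moments.

**Assumption 2 (Overlap of order $r$).** Assumption 1 holds and $\int g^r\,d\mu<\infty$.

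Order $1$ is just Assumption 1. In the missing outcome problem, where $T\equiv1$, overlap of order $r$ means that $P(Z=1\mid X)$ is positive and $P(Z=1\mid X)^{1-r}$ has a finite mean.

Hirshberg, Maleki and Zubizarreta (2019) study the estimator $\hat\psi=n^{-1}\sum_iZ_i\hat\gamma_iY_i$ that is minimax linear over the unit ball of a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $K$. Writing $K_x=K(x,\cdot)$, its weights minimize
$$\Big\|\frac1n\sum_{i=1}^n(Z_i\gamma_i-T_i)K_{X_i}\Big\|^2+\frac{\sigma^2}{n^2}\sum_{i=1}^n\gamma_i^2.\tag{1}$$
They identify the estimand under Assumption 1 and analyze the estimator when $g$ is bounded. In that case they obtain efficiency for smooth $m$. They also obtain convergence of the weights to $g$ in empirical mean square, a conclusion that does not involve the outcome. It justifies reading the weighted sample as a substitute for the target sample, because it makes $\hat\psi$ consistent for every bounded outcome.

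The true weights $g(X_i)$ give such consistency under Assumption 1 alone, by the law of large numbers. We ask how much overlap the minimax linear weights need in order to do the same. Among continuous universal kernels on $[0,1]^d$, the answer depends on the number of covariates.

| Covariates | Overlap needed for consistency at all covariate distributions and bounded outcomes |
|---|---|
| $d=1$ | Order $1$ suffices for the exponential kernel. |
| $d=2$ | Each order $r>1$ suffices for some kernel. Order $1$ suffices for none. |
| $d\ge3$ | Order $2$ suffices for every kernel. No order $r<2$ suffices for any. |

In each negative case there is a fixed law, with a continuous noiseless outcome in $[-1,1]$, under which $\hat\psi$ is not even bounded in probability.

### 1.1 Understanding the Failure

Let $\lambda=\sigma^2/n$. We work with the regression form of the estimator.

**Lemma 1** (Hirshberg et al., 2019, Lemma 1). *We have $\hat\psi=n^{-1}\sum_iT_i\hat m(X_i)$, where $\hat m$ minimizes $n^{-1}\sum_iZ_i(Y_i-f(X_i))^2+\lambda\|f\|^2$ over $f\in\mathcal H$.*

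The following heuristic guides the proofs. Place the observed units in two parallel layers at distance $\epsilon$, with outcomes $+1$ and $-1$. If $\lambda\approx\epsilon^2$, a smooth kernel fits them with a slope of order $1/\epsilon$ and carries that slope far from the layers. A distant group with observed mass $\lambda$ is too small to pull the fit back. Overlap of order $r$ allows that group to have target mass $\lambda^{1-1/r}$. Its contribution to $\hat\psi$ is then of order $\lambda^{1/2-1/r}$, which diverges when $r<2$.

One might hope to escape by using a rough kernel, which could fit the jump between the layers locally. This works in one dimension. In higher dimensions, the fit responds to averages of $K_x$ over the layers, and averaging over a typical hyperplane gains $(d-1)/2$ derivatives. At $d=3$ this is a full derivative, so every kernel extrapolates as if it were smooth.

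### 1.2 Related Work

Kallus (2020), Wong and Chan (2018), and Hirshberg et al. (2019) analyze kernel balancing with bounded inverse probability weights. Hirshberg and Wager (2021) prove convergence of minimax weights to a square integrable Riesz representer, so the sufficiency of a second moment is not new in substance. Robins et al. (2007) observed that a regression estimator can be consistent through its implicit weights. Bruns-Smith et al. (2023) develop this for ridge regression, and Han and Ding (2026) for sieves under strict overlap.

Khan and Tamer (2010) show that weak overlap can rule out root-$n$ rates. Mou et al. (2023) find optimal rates without strict overlap when $m$ lies in the RKHS. Our contribution is to find the overlap necessary for consistency when $m$ need not lie there.

The role of stability in our argument parallels its role in Stone (1977), and we use a standard leave-one-out argument (see Mourtada and Rosasco, 2022). Our negative results are kernel analogues of Faber's (1914) theorem on polynomial interpolation. They complement the bounded Lebesgue constants that Hangelbroek et al. (2010) obtain for certain kernels on quasi-uniform designs. The smoothing property of the Radon transform is classical (Natterer, 1986), and averaging over hyperplanes is a standard device in discrepancy theory (Beck and Chen, 1987).

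The Matérn upper bound is a form of $L_q$ dissipativity. This is classical for Sobolev order $s\le1$, and it fails for $q\ne2$ for differential operators of order above two (Langer and Maz'ya, 1999). For $1<s<3/2$, truncation is bounded on $H^s$ (Bourdaud and Meyer, 1991) but can increase the norm (Musina and Nazarov, 2019). We do not know of an earlier version of the inequality that we prove in this range.

## 2 Background Information on Kernel Ridge Regression

Throughout, $K$ is a continuous kernel on $\mathcal X=[0,1]^d$ that is *universal*, meaning that $\mathcal H$ is dense in $C(\mathcal X)$. We put $M^2=\max_xK(x,x)$, so that $\|f\|_\infty\le M\|f\|$.

The Matérn kernel of order $s>d/2$ is the reproducing kernel of $H^s(\mathbb R^d)$ with squared norm $\int(1+|\xi|^2)^s|\mathcal Ff(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform. We allow any fixed amplitude and length scale. Its usual smoothness parameter is $s-d/2$, and its restriction to $\mathcal X$ is universal.

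Given finitely many triples $(w_i,x_i,y_i)$ with $w_i>0$, the *ridge fit* $\hat f$ minimizes $\sum_iw_i(y_i-f(x_i))^2+\lambda\|f\|^2$. It satisfies
$$\sum_iw_i\big(y_i-\hat f(x_i)\big)\phi(x_i)=\lambda\langle\hat f,\phi\rangle\qquad\text{for all }\phi\in\mathcal H.\tag{2}$$

Let $\hat f^-$ be the fit after deleting the triples with $i\in A$. Let $\Gamma$ be the reproducing kernel of $\mathcal H$ under the squared norm $\lambda\|f\|^2+\sum_{i\notin A}w_if(x_i)^2$. Subtracting the two versions of (2) gives
$$\hat f-\hat f^-=\sum_{i\in A}w_i\big(y_i-\hat f(x_i)\big)\Gamma(x_i,\cdot),\qquad|\Gamma|\le M^2/\lambda.\tag{3}$$
In particular, when a single triple $(w,x,y)$ is deleted,
$$|y-\hat f(x)|\le|y-\hat f^-(x)|\le(1+M^2w/\lambda)\,|y-\hat f(x)|.\tag{4}$$

For $2\le q\le\infty$, we call $K$ *$q$-stable* if there is a constant $C$ such that
$$\Big(\sum_iw_i|\hat f(x_i)|^q\Big)^{1/q}\le C\quad\text{whenever }\lambda>0,\ \sum_iw_i\le2,\ \max_i|y_i|\le1.$$
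For $q=\infty$ the left side means $\max_i|\hat f(x_i)|$. Taking $\phi=\hat f$ in (2) gives $\sum_iw_i\hat f(x_i)^2\le\sum_iw_iy_i^2$, so every kernel is $2$-stable.

## 3 Main Results

**Setting** The kernel is continuous, universal, and does not depend on $n$. The tuning parameter is a deterministic sequence $\sigma=\sigma_n\ge\sigma_0>0$ with $\lambda=\sigma^2/n\to0$. This covers constant $\sigma$ and the heavier regularization discussed in Remark 4 of Hirshberg et al. (2019). We take $n$ large enough that $\lambda\le1$.

Let $\mathcal P_r(L)$ be the set of laws with $|Y|\le1$ that satisfy Assumption 1 and $\|g\|_{L_r(\mu)}\le L$. Put $\mathcal P_r=\bigcup_L\mathcal P_r(L)$. We use two terms.

- The estimator is *consistent on $\mathcal P_r$* if $E|\hat\psi-\psi|\to0$ under every law in $\mathcal P_r$.
- It *breaks down on $\mathcal P_r$* if $\hat\psi$ is not bounded in probability under some law in $\mathcal P_r$ that has $T\equiv1$, discrete $X$, and $Y=m(X)$ with $m$ continuous on $\mathcal X$.

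We begin with arbitrary kernels.

**Theorem 2.** *In the setting above:*

*(i) The estimator is consistent on $\mathcal P_2$.*

*(ii) If $d\ge3$, it breaks down on $\mathcal P_r$ for every $r\in[1,2)$.*

*(iii) If $d=2$, it breaks down on $\mathcal P_1$.*

For Matérn kernels we find the threshold in every dimension, including its endpoint.

**Theorem 3.** *In the setting above, let $K$ be a Matérn kernel of order $s>d/2$, and put*
$$r_*=\min\{2,\max\{1,2s-1\}\}.$$
*The estimator is consistent on $\mathcal P_r$ if $r\ge r_*$, and it breaks down on $\mathcal P_r$ if $1\le r<r_*$.*

The table in Section 1 follows by taking $s=1$ when $d=1$, and $1<s\le(r+1)/2$ when $d=2$. Our last theorem gives the size of the failure.

**Theorem 4.** *In the setting above, suppose either that $d\ge3$ and $r_*=2$, or that $K$ is a Matérn kernel of order $s\neq3/2$ and $r_*$ is as in Theorem 3. For $1\le r<r_*$ and $L\ge3$, there are $c,C>0$ such that for all large $n$,*
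$$c\,\lambda^{1/r_*-1/r}\le\sup_{P\in\mathcal P_r(L)}E|\hat\psi-\psi|\le C\,\lambda^{1/r_*-1/r}.$$
*This remains true if the supremum is restricted to laws in which $X$ has a Lebesgue density.*

Two deterministic lemmas drive these results. The first yields the upper bounds for rough Matérn kernels.

**Lemma 5.** *A Matérn kernel of order $s>d/2$ is $\infty$-stable if $s\le1$, and $\frac{2s-1}{2s-2}$-stable if $1<s<3/2$.*

The second yields the lower bounds. For a finite set $E\subset\mathcal X$, let $\mathcal S_E$ be the space of finite linear combinations of the functions $K_x$ that vanish on $E$. Given a finite list $(f_l)$ in $\mathcal S_E$, define
$$\omega(\epsilon)=\inf_{f,\nu}\Big\|\int\operatorname{sgn}f(x)\,K_x\,d\nu(x)\Big\|^2.\tag{5}$$
Here $f=\sum_lc_lf_l$ with $|c_l|\le1$, and $\nu$ is a probability measure on $\{\epsilon/4\le|f|\le\epsilon\}$. Since $K$ is continuous, finitely supported $\nu$ give the same infimum. A small value means that the unit ball of $\mathcal H$ can separate the two layers on either side of $\{f=0\}$ only with a small margin.

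**Lemma 6.** *For every finite $E$ and each case below, the list can be chosen so that, as $\epsilon\to0$:*

*(i) $\omega(\epsilon)=O(\epsilon^2)$ if $d\ge3$.*

*(ii) $\omega(\epsilon)=o(\epsilon)$ if $d=2$.*

*(iii) $\omega(\epsilon)=O(\epsilon^\beta)$ if $K$ is Matérn of order $s$. Here $\beta=\min\{2,2s-1\}$ when $s\ne3/2$, and $\beta<2$ is arbitrary when $s=3/2$.*

We add some comments on interpretation and scope.

**Remark 1.** Since $|\hat\psi|\le n^{-1}\sum_iZ_i|\hat\gamma_i|$, breakdown implies that the average absolute weight is unbounded in probability. The weights then fail to converge to $g$ even in empirical mean absolute error. For $d\ge3$, the bounded $g$ in the weight convergence result of Hirshberg et al. (2019) therefore cannot be replaced by any moment of order below two. The same holds in every dimension for the Matérn kernel with smoothness parameter $3/2$ used in their application.

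**Remark 2.** The failure requires $m\notin\mathcal H$. Appendix A shows that the minimum of (1) tends to zero in mean under Assumption 1, which gives consistency when $m\in\mathcal H$.

The failure also requires negative weights. The comparison weights in Appendix A are nonnegative, so the minimum still tends to zero if we impose $\gamma\ge0$. Balance of a function $f_0\in\mathcal H$ with $f_0\ge1$ then keeps the average weight bounded in probability. Uniform approximation extends balance from $\mathcal H$ to $C(\mathcal X)$. The constrained estimator thus converges in probability to $\psi$ at every law in $\mathcal P_1$ with continuous $m$, including those at which $\hat\psi$ breaks down.

**Remark 3.** Combined with Proposition 7 below, the theorems describe ridge regression itself. No continuous universal kernel on the square is $\infty$-stable. None on the cube is $q$-stable for any $q>2$. The exponent in Lemma 5 cannot be increased.

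**Remark 4.** Our examples concentrate the observed covariates near hypersurfaces. We make no lower bound claim when the density of $\mu$ is bounded above and below. The results also do not cover kernels that change with $n$, data-dependent tuning, or $\sigma_n\to0$.

### 3.1 Proof Sketch

The upper bounds transfer stability from the sample to the population by (4) and exchangeability, and then apply Hölder's inequality (Appendix A). To prove stability, we test (2) against a function $\varphi(\hat f)$ that grows like $|\hat f|^{q-1}$. This works if $\langle f,\varphi(f)\rangle\ge0$, which we establish by bounding the nonlocal part of the Sobolev inner product in terms of level crossings (Appendix B).

For the lower bounds, we use functions in $\mathcal S_E$ as coordinates and average over hyperplanes in those coordinates (Appendix C). If $\omega(\epsilon)<\lambda$, the fit to the outcome $f/\epsilon$ on the layers has inner product at least of order $\epsilon/\lambda$ with $f$. Because $f$ is a finite combination of functions $K_{x_j}$, the fit must be that large at some $x_j$. We put target mass there, and then superpose such examples to obtain a single law (Appendix D).

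## A Upper Bounds from Stability

**Proposition 7.** *In the setting of Section 3, let $K$ be $q$-stable, and let $1/r_*+1/q=1$. Then the estimator is consistent on $\mathcal P_{r_*}$. For $1\le r<r_*$, we have $\sup_{\mathcal P_r(L)}E|\hat\psi-\psi|\le C\lambda^{1/r_*-1/r}$.*

*Proof.* Take a version of $m$ with $|m|\le1$, and let $\bar m$ be the fit in Lemma 1 with responses $m(X_i)$. Then
$$\hat\psi-\psi=\frac1n\sum_iT_i(\bar m-m)(X_i)+\frac1n\sum_iZ_i\hat\gamma_i\big(Y_i-m(X_i)\big)+\Big(\frac1n\sum_iT_im(X_i)-\psi\Big).$$
The last term has second moment at most $1/n$.

*The noise term.* Let $V$ be the minimum of (1). Conditioning on the design, the middle term has second moment at most $n^{-2}E\sum_i\hat\gamma_i^2\le EV/\sigma_0^2$. Comparison with $\gamma=0$ gives $V\le M^2$. Comparison with $\gamma_i=\min\{g(X_i),A\}$ gives
$$EV\le M^2\Big(\int(g-A)_+\,d\mu\Big)^2+\frac{M^2(A+1)^2}n+\lambda A^2.$$
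Letting $n\to\infty$ and then $A\to\infty$ shows that $EV\to0$ under Assumption 1.

*The bias term.* Let $\bar m^-$ be the fit without unit $n$, and put $e=m-\bar m^-$. By exchangeability and the first inequality in (4), the first term has mean absolute value at most
$$E\big[T_n|e(X_n)|\big]=E\int g|e|\,d\mu.\tag{6}$$
Write $\|e\|_p=(E\int|e|^pd\mu)^{1/p}$. For finite $p$, the second inequality in (4) gives
$$\|e\|_p^p=E\big[Z_n|e(X_n)|^p\big]\le(1+M^2/\sigma_0^2)^p\;E\,\frac1n\sum_iZ_i|(m-\bar m)(X_i)|^p.$$
If $q<\infty$, stability gives $\|e\|_q\le C$. With $p=2$, the minimizing property of $\bar m$ and universality give
$$\|e\|_2^2\le C\inf_{f\in\mathcal H}\big\{\|m-f\|_{L_2(\mu)}^2+\lambda\|f\|^2\big\}\to0.$$

For a uniform bound, add the triple $(\lambda,x,0)$ to the data defining $\bar m^-$. By stability, the new fit is at most $C\lambda^{-1/q}$ in absolute value at $x$. By (4), $|\bar m^-(x)|$ is at most $1+M^2$ times this. Hence $\sup_x|e(x)|\le C\lambda^{-1/q}$, which also gives $\|e\|_q\le C$ when $q=\infty$.

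Now (6) is at most $A\|e\|_2+C\|g1_{\{g>A\}}\|_{L_{r_*}(\mu)}$ for every $A$. This proves consistency on $\mathcal P_{r_*}$.

If $r<r_*$, its conjugate exponent $r'$ exceeds $q$. Interpolation gives $\|e\|_{r'}\le C\lambda^{1/r'-1/q}=C\lambda^{1/r_*-1/r}$. Hölder's inequality in (6) completes the proof, since the other two terms are uniformly bounded in mean square. ∎

## B Proof of Lemma 5

We prove stability for points anywhere in $\mathbb R^d$. By dilation we may assume unit length scale, absorbing constant factors into $\lambda$. Write $\Delta_zv=v(\cdot+z)-v$.

Suppose first that $s\le1$. For $s<1$, we have
$$(1+|\xi|^2)^s=1+c_s\int_0^\infty(1-e^{-t|\xi|^2})e^{-t}t^{-1-s}dt,\qquad c_s>0.$$
Thus $\|f\|^2$ is a positive mixture of $\|f\|_{L_2}^2$ and the quantities $\|\Delta_zf\|_{L_2}^2$. Clipping $f$ to $[-1,1]$ increases none of these, nor the $H^1$ norm, nor any absolute residual. By uniqueness of the fit, $|\hat f|\le1$.

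From now on $\alpha=2s\in(2,3)$.

### B.1 An inequality on the line

**Lemma 8.** *Let $F$ be smooth with $F'$ positive and bounded. Suppose that for every $c\in\mathbb R$,*
$$\mathcal L(c):=\int_0^\infty\big[2F'(c)-F'(c+t)-F'(c-t)\big]t^{1-\alpha}\,dt\ge0.$$
*Then for every $v\in C_c^\infty(\mathbb R)$,*
$$Q:=\int_{\mathbb R}\int_0^\infty\big[z^2\,v'\,(F\circ v)'-\Delta_zv\;\Delta_z(F\circ v)\big](x)\,\frac{dz}{z^{1+\alpha}}\,dx\ge0.$$

*Proof.* We first cut off small level differences, so that the two terms can be integrated separately. For $\eta\ge0$, put
$$N_\eta(y,y')=\iint\big[F'(a)+F'(b)\big]\,1\{y\wedge y'<a<b<y\vee y',\ b-a>\eta\}\,da\,db.$$
Then $N_0(y,y')=(y-y')(F(y)-F(y'))$. For $y,y'$ in a bounded set, uniformly in $\eta$,
$$N_\eta(y,y')=F'(y)\big(|y-y'|-\eta\big)_+^2+O(|y-y'|^3).$$
Define $Q_\eta$ by replacing the bracket in $Q$ with
$$F'(v(x))\big(z|v'(x)|-\eta\big)_+^2-N_\eta\big(v(x),v(x+z)\big).\tag{7}$$
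For $z\le1$, expression (7) is $O(z^3)$ uniformly in $\eta$, and it vanishes for $x$ outside a bounded set. For $z>1$, it is bounded in absolute value by $C[z^2v'(x)^2+v(x)^2+v(x+z)^2]$. Since $2<\alpha<3$, dominated convergence gives $Q_\eta\to Q$ as $\eta\to0$.

Fix $\eta>0$. Integrating in $z$, the first term of (7) contributes
$$\frac1{\alpha(\alpha-1)}\int|v'(x)|^\alpha\int_\eta^\infty\frac{2tF'(v(x))}{t^\alpha}\,dt\,dx.\tag{8}$$

For the second term, fix $a<b$. Call a compact interval $I$ a *crossing* if $v$ equals $a$ at one endpoint, equals $b$ at the other, and lies strictly between them inside. Distinct crossings have disjoint interiors. If $v(x)$ and $v(x+z)$ lie on opposite sides of $[a,b]$, then $[x,x+z]$ contains a crossing. For each crossing,
$$\iint_{[x,x+z]\supset I}\frac{dz\,dx}{z^{1+\alpha}}=\frac{|I|^{1-\alpha}}{\alpha(\alpha-1)}\le\frac{\int_I|v'|^\alpha}{\alpha(\alpha-1)(b-a)^\alpha},$$
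by Hölder's inequality applied to $b-a\le\int_I|v'|$. Summing over crossings,
$$\iint1\{v(x),v(x+z)\text{ on opposite sides of }[a,b]\}\frac{dz\,dx}{z^{1+\alpha}}\le\frac{\int_{\{a<v<b\}}|v'|^\alpha}{\alpha(\alpha-1)(b-a)^\alpha}.$$

Multiply by $F'(a)+F'(b)$ and integrate over $b-a>\eta$. The substitution $t=b-a$ gives
$$\iint_{a<c<b,\ b-a>\eta}\frac{F'(a)+F'(b)}{(b-a)^\alpha}\,da\,db=\int_\eta^\infty\frac{F(c+t)-F(c-t)}{t^\alpha}\,dt.$$
Subtracting from (8), and writing $c=v(x)$, we obtain
$$Q_\eta\ge\frac1{\alpha(\alpha-1)}\int|v'(x)|^\alpha\int_\eta^\infty\frac{2tF'(c)-F(c+t)+F(c-t)}{t^\alpha}\,dt\,dx.$$
The numerator is $O(\min\{t^3,t\})$ uniformly in $x$. Integration by parts shows that the inner integral converges uniformly to $\mathcal L(c)/(\alpha-1)\ge0$. ∎

We now choose $F$. Let $\rho$ be a smooth, even, compactly supported probability density. Define $F$ by $F(0)=0$ and
$$F'=|\cdot|^{2s-3}*\rho.$$
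Then $F$ is smooth and odd, and $F'(t)\asymp(1+|t|)^{2s-3}$. Hence $F$ is unbounded and $|F(t)|\le C|t|^{2s-2}$.

Up to positive constants, $F'$ is the Riesz potential of $\rho$ of order $2s-2\in(0,1)$, and $\mathcal L=(-d^2/dt^2)^{s-1}F'$. This fractional Laplacian inverts that potential (Landkof, 1972, Chapter I). So $\mathcal L$ is a positive multiple of $\rho$, and Lemma 8 applies.

### B.2 Passing to the Matérn norm

For smooth compactly supported $U,V$ on the cylinder $\Omega=\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$, define
$$\mathcal E(U,V)=\int_{S^d}\int_\Omega\int_0^\infty\big[z^2\,\partial_\theta U\,\partial_\theta V-\Delta_{z\theta}U\,\Delta_{z\theta}V\big]\frac{dz}{z^{1+2s}}\,dx\,d\theta.$$
The integral converges absolutely, by the bounds used for (7). When $\theta_1\ne0$, the cylinder is the disjoint union of the lines in direction $\theta$ through $\{x_1=0\}$, and $U$ has compact support on each line. Lemma 8 and Fubini's theorem give $\mathcal E(U,F(U))\ge0$.

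By Plancherel's theorem, $\mathcal E$ is the bilinear form whose Fourier multiplier at $\Xi=(\xi,k)\in\mathbb R^d\times\mathbb Z$ is
$$\int_{S^d}\int_0^\infty\big[(z\theta\cdot\Xi)^2-|e^{iz\theta\cdot\Xi}-1|^2\big]\frac{dz}{z^{1+2s}}\,d\theta=c\,(|\xi|^2+k^2)^s,\qquad c>0.$$
Take $U(x,y)=u(x)\cos y$ with $u\in C_c^\infty(\mathbb R^d)$. Only $k=\pm1$ contribute, and there the multiplier is that of the Matérn norm. Therefore
$$\langle u,\tilde F(u)\rangle\ge0,\qquad\tilde F(t)=\frac1{2\pi}\int_0^{2\pi}F(t\cos y)\cos y\,dy.$$

The function $\tilde F$ is smooth, odd and unbounded, with $\tilde F'>0$ and $|\tilde F(t)|\le C|t|^{2s-2}$. Its inverse $\varphi$ is thus smooth, odd and increasing, and
$$|\varphi(t)|\ge c|t|^{q-1},\qquad q=\frac{2s-1}{2s-2}.$$
Substituting $u=\varphi(f)$ gives
$$\langle f,\varphi(f)\rangle\ge0\tag{9}$$
for $f\in C_c^\infty(\mathbb R^d)$. For $s>d/2$, composition with a smooth function vanishing at zero is a continuous map of $H^s(\mathbb R^d)$ into itself (Runst and Sickel, 1996, Chapter 5). So (9) holds on all of $H^s$.

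Finally, take $\phi=\varphi(\hat f)$ in (2). By (9),
$$\sum_iw_i\big(\hat f(x_i)-y_i\big)\varphi\big(\hat f(x_i)\big)\le0.$$
Since $(t-y)\varphi(t)\ge c|t|^q-C$ for $|y|\le1$, the kernel is $q$-stable. ∎

## C Proof of Lemma 6

The span of the functions $K_x$ is dense in $C(\mathcal X)$, so its restriction to $E$ is all of $\mathbb R^E$. By correcting an approximant on $E$, we see that $\mathcal S_E$ is uniformly dense in the continuous functions that vanish on $E$.

### C.1 Arbitrary kernels

Let $D=\min\{d,3\}\in\{2,3\}$. Let $\iota$ be an affine embedding of the closed ball $B_2\subset\mathbb R^D$ of radius $2$ into $\mathcal X\setminus E$. Choose $f_0,\dots,f_D\in\mathcal S_E$ such that for $y\in B_2$,
$$\tfrac12\le f_0(\iota y)\le1,\qquad|\Phi(\iota y)-y|\le1,\qquad\text{where }\Phi=(f_1,\dots,f_D)/f_0.$$
For $y_0$ in the unit ball $B_1$, the map $y\mapsto y_0+y-\Phi(\iota y)$ sends $B_2$ into itself. By Brouwer's theorem, $\Phi(\iota y)=y_0$ has a solution. Selecting the lexicographically least solution gives a Borel map $\zeta:B_1\to\iota(B_2)$ with $\Phi(\zeta(y))=y$.

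Define
$$V(y)=1_{B_1}(y)K_{\zeta(y)},\qquad\chi(u)=\operatorname{sgn}(u)\,1\{\tfrac12\le|u|\le1\},$$
$$I(\theta,t)=\int\chi\Big(\frac{\theta\cdot y-t}\epsilon\Big)V(y)\,dy,\qquad\theta\in S^{D-1},\ t\in\mathbb R.$$
The function $V$ is bounded and compactly supported, with values in the separable space $\mathcal H$. The Fourier transform of $I(\theta,\cdot)$ at $\tau$ is $\epsilon\,\mathcal F\chi(-\epsilon\tau)\,\mathcal FV(\tau\theta)$. Plancherel's theorem and polar coordinates give
$$\int_{S^{D-1}}\int_{\mathbb R}\|I(\theta,t)\|^2\,dt\,d\theta=C\epsilon^{D+1}\int_{\mathbb R^D}\frac{|\mathcal F\chi(\epsilon|\xi|)|^2}{(\epsilon|\xi|)^{D-1}}\,\|\mathcal FV(\xi)\|^2\,d\xi.\tag{10}$$

Because $\chi$ is odd, $|\mathcal F\chi(u)|\le\min\{1,|u|\}$. The fraction in (10) is therefore at most one, and for $D=2$ it tends to zero pointwise. Since $\|\mathcal FV\|^2$ is integrable, (10) is $O(\epsilon^4)$ for $D=3$ and $o(\epsilon^3)$ for $D=2$. For each $\epsilon$, we can thus choose $\theta$ and $|t|\le1/2$ for which $\|I(\theta,t)\|^2$ obeys the same bound.

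Let $f=\sum_{l=1}^D\theta_lf_l-tf_0$, so that $f(\zeta(y))=f_0(\zeta(y))(\theta\cdot y-t)$. The set
$$S=\{y\in B_1:\epsilon/2\le|\theta\cdot y-t|\le\epsilon\}$$
has volume of order $\epsilon$. Let $\nu$ be the image under $\zeta$ of the uniform distribution on $S$. Then $(f,\nu)$ is admissible in (5), and the integral there equals $I(\theta,t)/|S|$. This proves (i) and (ii).

### C.2 Matérn kernels

Choose $f_0,f_1\in\mathcal S_E$ such that $f_0>0$ and $f_1/f_0$ is nonconstant on an open ball in $\mathcal X\setminus E$. Each $K_x$ is smooth away from $x$, so the ratio is continuous on the ball and smooth off a finite set. It therefore has a nonzero gradient at some point $x_*$ outside that set.

Our list consists of the single function $f=f_1-(f_1/f_0)(x_*)f_0$. It is smooth near $x_*$ and vanishes there with nonzero gradient. Hence there is a smooth local chart $\Theta$ at $x_*$ with $f(\Theta(t,x'))=t$, for $(t,x')$ near zero in $\mathbb R\times\mathbb R^{d-1}$.

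Let $\rho$ be a smooth probability density supported near zero in $\mathbb R^{d-1}$; this variable is absent when $d=1$. Let $\nu$ be the law of $\Theta(\pm\epsilon,x')$, with a fair sign and $x'\sim\rho$. For $u\in\mathcal H$,
$$\int u\operatorname{sgn}f\,d\nu=\tfrac12\big[U(\epsilon)-U(-\epsilon)\big],\qquad U(t)=\int u(\Theta(t,x'))\rho(x')\,dx'.$$
Smooth changes of variables and smooth cutoffs are locally bounded on $H^s$. By Cauchy–Schwarz, so is integration in $x'$ against $\rho$. Thus $U$ has $H^s$ norm at most $C\|u\|$ on a fixed interval about zero. The one-dimensional Sobolev embedding gives $|U(\epsilon)-U(-\epsilon)|\le C\epsilon^{\beta/2}\|u\|$ for the stated $\beta$. Taking the supremum over $\|u\|\le1$ proves (iii). ∎

## D Lower Bounds and Proofs of the Theorems

### D.1 Reduction to a bilinear form

Let $\mu$ be a measure of mass $1/2$ on $\mathcal X$. For $m\in C(\mathcal X)$, let $\hat m$ be the fit in Lemma 1 when $P(X\in\cdot\,,Z=1)=\mu$ and $Y=m(X)$. For $h\in L_r(\mu)$, define the random bilinear form
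$$\Lambda_n(m,h)=\int\hat m\,h\,d\mu.$$
Comparison with the zero function gives $\|\hat m\|_\infty\le M\lambda^{-1/2}\|m\|_\infty$. So $\Lambda_n$ is continuous for every realization of the sample.

Call $h$ *admissible* if $h\ge0$ and $\int h\,d\mu=1/2$. Such an $h$ completes a missing outcome law, with $T\equiv1$, $P(X\in\cdot\,,Z=0)=h\mu$, and $g=1+h$. If $\|m\|_\infty\le1$, then under this law
$$\hat\psi=\frac{2N}n\,\Lambda_n(m,h)+R_n,\qquad ER_n^2\le(1+M/\sigma_0)^2,\tag{11}$$
where $N=\sum_i(1-Z_i)$ and $2N/n\to1$ in probability.

To see this, note that the observed units contribute at most $1$ in absolute value to $n^{-1}\sum_i\hat m(X_i)$, by the last inequality of Section 2. Given the $Z_i$ and the observed units, the other covariates are independent with law $2h\mu$. Their contribution has conditional mean $(2N/n)\Lambda_n$ and conditional variance at most $M^2/(n\lambda)\le M^2/\sigma_0^2$.

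### D.2 A single pair of layers

Fix a finite set $E$ and a list in $\mathcal S_E$. Let $x_1,\dots,x_J$ be the distinct centers of the functions $K_x$ that appear in the list. Every $f$ allowed in (5) has the form $\sum_ja_jK_{x_j}$, with $\sum_j|a_j|$ bounded by a constant.

**Lemma 9.** *Fix $r\ge1$ and $\delta_0>0$. There are $c>0$ and $n_*$ for which the following holds whenever $n\ge n_*$. Let $(f,\nu)$ be a pair allowed in (5) at some $\epsilon$, with $\|\int\operatorname{sgn}f\,K_x\,d\nu\|^2\le\lambda$. Suppose that*
$$\mu=\mu_E+\delta\nu+\frac\lambda{20J}\sum_{j=1}^J\delta_{x_j}+\mu',$$
*where $\mu_E$ is supported on $E$, $\delta\ge\delta_0$, and $\mu'$ has mass at most $1/(20n)$. Then there are $m\in C(\mathcal X)$ and $h$, with $\|m\|_\infty\le1$ and $\|h\|_{L_r(\mu)}\le1$, such that*
$$P\big(|\Lambda_n(m,h)|\ge c\,\epsilon\lambda^{-1/r}-1\big)\ge1/4.$$
*The constants depend only on $K$, $\sigma_0$, $\delta_0$ and the list.*

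*Proof.* Let $m$ be $f/\epsilon$ clipped to $[-1,1]$. Label each observed unit by the component of $\mu$ that generated it. Let $\mathcal I$ be the set of units from $\delta\nu$, and put $v=n^{-1}\sum_{i\in\mathcal I}\operatorname{sgn}f(X_i)K_{X_i}$. Then $E\|v\|^2\le\lambda+M^2/n\le C\lambda$.

By Markov's and Chebyshev's inequalities, each of the following events has probability at least $0.95$ for large $n$:

1. No unit comes from $\mu'$.
2. At most $n\lambda$ units come from the third component.
3. $|\mathcal I|\ge\delta_0n/2$.
4. $\|v\|^2\le20C\lambda$.

Work on their intersection. Let $u$ be the fit after deleting the units from the third component. Every remaining response equals $f(X_i)/\epsilon$, since $f=0$ on $E$ and $|f|\le\epsilon$ on the layers. Taking $\phi=f/\epsilon-u$ in (2) gives
$$\frac\lambda\epsilon\langle u,f\rangle=\frac1n\sum_{i\text{ remaining}}\big(f(X_i)/\epsilon-u(X_i)\big)^2+\lambda\|u\|^2=:\mathcal R.$$
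Since $|f|\ge\epsilon/4$ on the layers, Cauchy–Schwarz gives
$$\frac{\delta_0}8\le\frac1n\sum_{i\in\mathcal I}\operatorname{sgn}f(X_i)\big(f(X_i)/\epsilon-u(X_i)\big)+\langle u,v\rangle\le\sqrt{\mathcal R}\,\big(1+\|v\|/\sqrt\lambda\big).$$
Thus $\mathcal R\ge c$, and so $\sum_ja_ju(x_j)=\langle u,f\rangle\ge c\epsilon/\lambda$.

The deleted units have total weight at most $\lambda$ and lie among the $x_j$. By (3),
$$c\,\epsilon/\lambda\le\max_j|u(x_j)|\le(1+M^2)\big(1+\max_j|\hat m(x_j)|\big).$$
For independent fair signs $s_j$ and any numbers $b_j$, we have $|\sum_js_jb_j|\ge\max_j|b_j|$ with probability at least $1/2$. By Fubini's theorem, some fixed signs therefore satisfy
$$P\Big(\Big|\sum_js_j\hat m(x_j)\Big|\ge c\,\epsilon/\lambda-1\Big)\ge1/4.$$

Set $h(x_j)=s_j\lambda^{1-1/r}/(20J\mu\{x_j\})$, and $h=0$ elsewhere. Since $\mu\{x_j\}\ge\lambda/(20J)$, we have $\int|h|^rd\mu\le1/20$. Finally,
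$$\Lambda_n(m,h)=\frac{\lambda^{1-1/r}}{20J}\sum_js_j\hat m(x_j),$$
which gives the claim. ∎

### D.3 The worst-case error

**Proposition 10.** *Suppose that some list in $\mathcal S_\emptyset$ has $\omega(\epsilon)=O(\epsilon^\beta)$. If $1\le r<\beta$, then for large $n$,*
$$\sup_{\mathcal P_r(3)}E|\hat\psi-\psi|\ge c\lambda^{1/\beta-1/r}.$$
*The same holds among laws in which $X$ has a Lebesgue density.*

*Proof.* Take $\epsilon=c'\lambda^{1/\beta}$, with $c'$ small enough that $\omega(\epsilon)<\lambda$. Apply Lemma 9 with finitely supported $\nu$, with $\mu_E=\mu'=0$, and with $\delta=1/2-\lambda/20$.

Let $h_\pm$ be the positive and negative parts of the resulting $h$, and put $c_\pm=1-\int h_\pm\,d\mu\in[0,1]$. The three functions $h_+/2+c_+$, $h_-/2+c_-$ and $1$ are admissible and give laws in $\mathcal P_r(3)$. The function $h$ is a linear combination of them with coefficients at most $2$ in absolute value. For one of the three, therefore, $|\Lambda_n|\ge c\lambda^{1/\beta-1/r}$ with probability at least $1/12$. This quantity diverges, so (11) and $|\psi|\le1$ give the bound.

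To obtain a density, fix $n$ and spread the finitely many atoms uniformly over small disjoint neighborhoods in $\mathcal X$, keeping $g$ constant on each. The moments of $g$ do not change. Given the $Z_i$, the estimator is a bounded continuous function of the covariates. So $E|\hat\psi|$ converges to its former value as the neighborhoods shrink. ∎

### D.4 A fixed law

**Proposition 11.** *Let $r\ge1$. If for every finite $E$ some list in $\mathcal S_E$ has $\omega(\epsilon)=o(\epsilon^r)$, then the estimator breaks down on $\mathcal P_r$.*

*Proof.* We construct finitely supported measures $\mu_k$ and sample sizes $n_k$ by induction. Fix $x_0\in\mathcal X$ and put $n_0=1$.

At stage $k$, let $E_k$ consist of $x_0$ and the supports of $\mu_1,\dots,\mu_{k-1}$. Put $\delta_k=2^{-k}/(80n_{k-1})$. Take a list in $\mathcal S_{E_k}$ as in the hypothesis, and let $c_k$ be the constant from Lemma 9 with $\delta_0=\delta_k$.

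For $\epsilon=(k+1)\lambda^{1/r}/c_k$, we have $\omega(\epsilon)=o(\lambda)$ as $n\to\infty$. Choose $n_k>n_{k-1}$ so large that Lemma 9 applies and $\omega(\epsilon)<\lambda\le\delta_k$ at $n=n_k$. With a corresponding finitely supported $\nu$, set
$$\mu_k=\delta_k\nu+\frac\lambda{20J}\sum_j\delta_{x_j}.$$

The mass of $\sum_{l>k}\mu_l$ is at most $1/(40n_k)$ for every $k\ge0$. Let $\mu$ be $\sum_k\mu_k$ plus an atom at $x_0$ that brings the total mass to $1/2$. At each $n_k$, this one measure has the form required by Lemma 9. We obtain $m_k$ and $h_k$ in the unit balls of $C(\mathcal X)$ and $L_r(\mu)$ with
$$P\big(|\Lambda_{n_k}(m_k,h_k)|\ge k\big)\ge1/4.\tag{12}$$

We finish with the Banach–Steinhaus argument. Suppose that $\Lambda_n(m,h)$ were bounded in probability for every pair $(m,h)$. The sets
$$\mathcal A_B=\Big\{(m,h):\sup_nP\big(|\Lambda_n(m,h)|>B\big)\le1/20\Big\},\qquad B\in\mathbb N,$$
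would cover $C(\mathcal X)\times L_r(\mu)$. They are closed by Fatou's lemma. By Baire's theorem, one of them contains a product of closed balls of some radius $t>0$.

For $m$ and $h$ in the unit balls, bilinearity expresses $t^2\Lambda_n(m,h)$ as a signed sum of four values of $\Lambda_n$ on that product. Hence
$$P\big(|\Lambda_n(m,h)|>4B/t^2\big)\le1/5$$
for all $n$ and all such $m,h$. This contradicts (12).

So $\Lambda_n(m,h)$ is unbounded in probability for some pair. The same is true with $h$ replaced by one of $h_+$ and $h_-$. After rescaling, $h$ is admissible and $\|m\|_\infty\le1$. The resulting law is discrete and belongs to $\mathcal P_r$. By (11), $\hat\psi$ is unbounded in probability under it. ∎

### D.5 Proofs of Theorems 2–4

*Proof of Theorem 2.* Every kernel is $2$-stable, so Proposition 7 gives (i). Parts (ii) and (iii) follow from Proposition 11, using parts (i) and (ii) of Lemma 6 respectively. ∎

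*Proof of Theorem 3.* By Lemma 5 and $2$-stability, the kernel is $q$-stable for the exponent $q$ conjugate to $r_*$. Proposition 7 gives consistency on $\mathcal P_{r_*}$, which contains $\mathcal P_r$ for $r\ge r_*$. If $1\le r<r_*$, then Lemma 6(iii) holds with some $\beta>r$, and Proposition 11 applies. ∎

*Proof of Theorem 4.* The upper bound is Proposition 7. In both cases, Lemma 6 provides a list with $\omega(\epsilon)=O(\epsilon^{r_*})$. Proposition 10 then gives the lower bound. ∎
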